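# Size-Independent Stabilization of Dynamical Networks over Links of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scalar signals neighbouring linear time-invariant subcontrollers must exchange to stabilize a network with a margin independent of its size, when neighbouring plant nodes interact through $r$ signals. For networks built from finitely many node types on paths, rings, square grids or square tori, we prove that $cr$ signals suffice whenever centralized controllers achieve such a margin. The constant $c$ is absolute. It depends neither on the order of the nodes nor on the centralized margin, although the margin obtained may be much smaller. We then show that no such bound holds in two related settings. For certain networks with $r=1$ and nodes of order $n+1$, identical subcontrollers on rings need at least $n/2-1$ signals, and arbitrary subcontrollers on regular graphs of fixed degree at least three and unbounded girth need at least $n/12-1$. The second obstruction comes from the cycle space of the graph. These results hold in continuous and in discrete time.

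**Key words.** distributed controllers, coprime factors, scalability, spatially periodic control, cycle space

**MSC codes.** 93A14, 93B25, 93C05, 93D15

## 1. Introduction

A distributed control law suits a large network only if its stability margin does not vanish, and its communication load per link does not grow, as nodes are added. This paper studies when both requirements can be met by Linear Time-Invariant (LTI) subcontrollers that communicate along the graph of the plant.

### 1.1. Context

System-Level Synthesis [3] implements a controller through signals that have the dimension of the plant's state. The Network Realization Functions of [2] and the System Response-Type Realizations (SRTRs) of Sabău, Sperilă, Oară and Jadbabaie [1] avoid this. Their subcontrollers exchange only commands and measurements, whatever the order of the nodes. These works show how to implement a sparse factorization and give sufficient conditions for finding one. The example in [1] is a ring with identical subcontrollers.

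For a single network, fixed modes decide whether an architecture admits a stabilizing controller [4, 5], but they give no margin that is uniform in the size. Two other approaches do give such margins. Matrix inequality methods [7, 8] produce links whose dimension is comparable to the plant's, under conditions that are only sufficient. Spatial decay arguments [6, 9, 10] apply under uniform stabilizability and detectability, but their communication radius, and hence the traffic on each link, grows as the centralized margin shrinks. The bounds on off-diagonal ranks of Riccati solutions in [11] likewise depend on spectral data. Rank is used as a measure of communication, over a finite horizon, in [12].

### 1.2. Motivation

The programme of [1, 2] rests on an expectation that these results do not test: the dimension of the controller's links should be governed by the dimension of the plant's links, and not by what happens inside the nodes.

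Suppose that a family of networks can be stabilized centrally with a common margin, and that neighbouring nodes interact through $r$ signals. Can it be stabilized with a common margin on its own graph, by links whose dimension is bounded in terms of $r$ alone? If the nodes are identical, can the subcontrollers be identical too?

### 1.3. Contribution

We show that the answer depends on the geometry of the graph and on symmetry.

On paths, rings, square grids and square tori with finitely many node types, links of dimension $cr$ always suffice, with $c$ absolute (Theorem 4.1). No passivity, minimum-phase or weak-coupling assumption is made.

Identical subcontrollers may instead need links whose dimension is proportional to the node order, already on rings with $r=1$. On regular graphs of degree at least three and large girth, the same is true of arbitrary subcontrollers of any order (Theorem 4.3). For the plants concerned, both lower bounds are attained up to a constant factor. Thus locally tree-like networks can be harder than grids, and spatial invariance, which costs nothing without communication constraints [6], can cost an unbounded factor in link dimension.

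Finally, we return to the ring architecture of [1]. We give a simple condition under which spatially periodic SRTR laws stabilize it uniformly, and an example that meets the condition although no identical SRTR laws stabilize arbitrarily large rings. Periodicity in time [13] and mistuning in space [14] were known to improve margins. Here the loss of symmetry decides whether a common margin exists.

### 1.4. Outline of the Paper

Section 2 collects preliminaries and Section 3 defines the networks and controllers. Section 4 states the main results, Section 5 gives the example and Section 6 concludes. Appendix A recalls specialized notions, Appendix B contains auxiliary results and Appendix C contains the proofs of the main results.

## 2. Preliminaries

### 2.1. Notation

The operator $\sigma$ is the time derivative or the forward shift, and $\lambda$ is the corresponding transform variable. The instability region $\mathbb U$ is $\{\operatorname{Re}\lambda\ge0\}\cup\{\infty\}$ or $\{|\lambda|\ge1\}\cup\{\infty\}$. Put $\mu=1/(\lambda+a)$, where

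$$a=1,\ \ \zeta=1-2\mu\quad\text{(continuous time)},\qquad a=0,\ \ \zeta=\mu\quad\text{(discrete time)}.$$

Then $|\mu|\le1$ on $\mathbb U$, and $\zeta$ maps $\mathbb U$ onto the closed unit disk.

Transfer Function Matrices (TFMs) are real-rational and written in boldface. A TFM is *stable* if it has no pole in $\mathbb U$, and its norm is then the supremum of the spectral norm over $\mathbb U$. The symbols $O(1)$ and $O(r)$ hide absolute constants.

Graphs $\mathcal G=(\mathcal V,\mathcal E)$ are finite, simple and connected, and $i\sim j$ denotes adjacency. The *girth* is the length of a shortest cycle. A square grid or square torus is the Cartesian product of a path or a ring with itself.

### 2.2. Rational Matrix Theory

We use the following facts from [15]. The stable scalar functions form a principal ideal domain $\mathcal S$, so stable TFMs have Smith forms. A set of stable functions generates $\mathcal S$ as an ideal if and only if it has no common zero in $\mathbb U$. A stable TFM has a stable right inverse if and only if it has full row rank throughout $\mathbb U$. A stable TFM is strictly proper if and only if it is $\mu$ times a stable TFM.

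## 3. Representations for LTI Networks

### 3.1. Networks and Distributed Controllers

**Definition 3.1.** A *network of coupling rank $r\ge1$* on $\mathcal G$ is a system

$$\sigma x_i=A_{ii}x_i+\sum_{j\sim i}U_{ij}V_{ij}x_j+B_iu_i,\qquad y_i=C_ix_i,\qquad i\in\mathcal V,\tag{3.1}$$

in which each $V_{ij}$ has $r$ rows. We abbreviate it as $\sigma x=Ax+Bu$, $y=Cx$. A family of networks has *finite type* if all the matrices in (3.1) come from one finite list.

**Definition 3.2.** A *controller of width $w$* consists of one finite-dimensional LTI state-space system at each node. Its inputs are $y_i$ and a signal $\theta_{ij}\in\mathbb R^w$ from each neighbour $j$. Its outputs are $u_i$ and the signals $\theta_{ji}$. Feedthrough is allowed. A *centralized controller* is a single state-space system with input $y$ and output $u$.

If all $u_i$ and $y_i$ are scalar, an SRTR law $\lambda u=\mathbf Wu+\mathbf Vy$ with the sparsity pattern of $\mathcal G$ has width at most $2$.

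### 3.2. Size-Independent Stability

Collect all plant and controller states in $x_{\rm cl}$, and put $v=(u,y,\theta)$. The closed-loop equations take the form $\sigma x_{\rm cl}=F_{11}x_{\rm cl}+F_{12}v$, $v=F_{21}x_{\rm cl}+F_{22}v$. Define

$$\mathbf H=\begin{bmatrix}\mu(\lambda I-F_{11})&-\mu F_{12}\\-F_{21}&I-F_{22}\end{bmatrix},$$

which is affine in $\zeta$.

**Definition 3.3.** The closed loop is *$\gamma$-stable* if $\mathbf H^{-1}$ is stable and both $\mathbf H$ and $\mathbf H^{-1}$ have norm at most $\gamma$. A family is *uniformly stabilized* if all its closed loops are $\gamma$-stable for one $\gamma$.

By taking a Schur complement, this is the usual requirement. The matrices $F_{kl}$ and $(I-F_{22})^{-1}$ are uniformly bounded, and the free responses decay exponentially with a common rate and a common overshoot.

### 3.3. Network Filters

Our controllers will be assembled from the following objects.

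**Definition 3.4.** A *filter of width $w$* on $\mathcal G$ is a block diagram of stable TFMs, each placed at a node, such that:

1. wires join only equal or adjacent nodes, and at most $w$ scalar wires cross each edge in each direction;
2. every closed path passes through a strictly proper block;
3. the TFM from additive perturbations on the wires to all wire signals is stable.

A TFM whose inputs and outputs are assigned to nodes *has width $w$* if such a filter implements it. A family of filters is *uniform* if its node diagrams come from a finite list and the TFMs in item 3 have a common norm bound.

**Remark 3.5.** Widths add under sums and products and are preserved by transposition. If $\mathbf F$ has width $w$ and $(I+\mu\mathbf F)^{-1}$ is stable, then this inverse has width $w$, since it is obtained by closing a loop at each node. These operations preserve uniformity, provided that the inverses are uniformly bounded.

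## 4. Main Results

### 4.1. Links of Fixed Dimension on Lattices

**Theorem 4.1.** *There is an absolute constant $c$ for which the following hold in both time domains.*

**a)** *Every stabilizable and detectable network of coupling rank $r$, on any graph, is stabilized by a controller of width $cr$.*

**b)** *Consider a family of finite type and coupling rank $r$ whose graphs are paths, rings, square grids or square tori. If centralized controllers stabilize it uniformly, then so do controllers of width $cr$. These controllers have no algebraic loops, and their subcontrollers come from a finite list.*

**c)** *In* **b)**, *there is an integer $W$, depending on the family, such that translation-invariant networks on rings or tori of side $kW$, $k\ge5$, receive $W$-periodic controllers.*

*Proof.* See Appendix C. ∎

**Remark 4.2.** Point **a)** belongs to classical fixed-mode theory and is included for contrast. The new statement is **b)**. The node orders and the centralized margin affect $W$, the subcontroller orders and the resulting $\gamma$, but not the width. We give no estimate of that $\gamma$. The controllers may relay a signal over several links without delay.

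### 4.2. An Obstruction in the Cycle Space

Fix $d\ge2$, $n\ge3$ and $0<\varepsilon\le1/(4n)$. Put $\zeta_k=\frac12+k\varepsilon$ for $k=1,\dots,n$, and

$$\mathbf\Gamma=\mu\prod_{k=1}^n(\zeta-\zeta_k),\qquad\mathbf\Phi=\mu\,\frac{\zeta-\frac12}{4dn\varepsilon}.$$

On a graph with degrees $d_i\le d$, consider the network

$$y_i=\mathbf\Phi\sum_{j\sim i}y_j-(d_i-1)\mathbf\Phi^2y_i+\mathbf\Gamma u_i.\tag{4.1}$$

We realize $\mathbf\Phi$, $\mathbf\Phi^2$ and $\mathbf\Gamma$ with one observable pair $(c_0,A_0)$, where $c_0$ is a unit row and $\det(\lambda I-A_0)=(\lambda+a)^{n+1}$. Then (4.1) has coupling rank $1$, and its nodes have order $n+1$ and depend only on their degree.

**Theorem 4.3.** *If $\varepsilon$ is small enough in terms of $n$ and $d$, then the following hold in both time domains.*

**a)** *The networks (4.1), over all graphs of maximum degree at most $d$, are uniformly stabilized by controllers of width $n+1$ whose subcontrollers depend only on the node degree. In particular, centralized controllers stabilize them uniformly.*

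**b)** *If a controller of width $w$ makes (4.1) $\gamma$-stable and the girth exceeds $16d\gamma^2$, then*

$$w+1\ \ge\ \frac n4\cdot\frac{|\mathcal E|-|\mathcal V|+1}{|\mathcal E|}.\tag{4.2}$$

**c)** *If, in addition, the graph is a ring and the controller is invariant under its rotations, then $w+1\ge n/2$.*

*Proof.* See Appendix C. ∎

**Corollary 4.4.** *Fix a sequence of $d$-regular graphs, $d\ge2$, whose girth tends to infinity. Consider the families of finite type on these graphs that centralized controllers stabilize uniformly. A width depending only on the coupling rank suffices to stabilize each of them uniformly if and only if $d=2$. For $d=2$, no such width exists if identical nodes must receive identical subcontrollers.*

*Proof.* For $d=2$, apply Theorem 4.1 **b)** and Theorem 4.3 **c)**. For $d\ge3$, (4.2) gives $w+1>n/12$, and $n$ is arbitrary. ∎

**Remark 4.5.** For $d\ge3$ and $n\ge36$, no nearest-neighbour SRTR laws stabilize (4.1) uniformly on these graphs, whatever their orders. Square grids also have a cycle space of dimension proportional to $|\mathcal E|$, so Theorem 4.1 shows that the girth hypothesis in (4.2) cannot be dropped.

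### 4.3. Periodic SRTR Laws on Rings

For the unidirectional rings of [1, Section 5], commands and measurements can carry all the communication that is needed. In continuous time, write the ring and its control laws as

$$\mathbf m\,y_i=\mathbf f\,y_{i-1}+\mathbf g\,u_i,\tag{4.3}$$

$$\lambda u_i=\mathbf W_i^{\rm loc}u_i+\mathbf V_i^{\rm loc}y_i+\mathbf W_i^{\rm prev}u_{i-1}+\mathbf V_i^{\rm prev}y_{i-1}.\tag{4.4}$$

All coefficients are stable and scalar, $\mathbf m(\infty)=1$, and $\mathbf f$ and $\mathbf g\not\equiv0$ are strictly proper.

**Proposition 4.6.** *Suppose that $|\mathbf f|<|\mathbf m|$ at every zero of $\mathbf g$ in $\mathbb U$. Then there are an integer $L$ and $L$-periodic laws (4.4) with the following property. On all rings whose size is a multiple of $L$, the closed-loop TFMs from additive disturbances in (4.3)–(4.4) to $(y,u)$ are stable and have a common norm bound.*

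*Proof.* See Appendix C. ∎

## 5. Numerical Example

With $\zeta=(\lambda-1)/(\lambda+1)$, take in (4.3)

$$\mathbf m=1,\qquad\mathbf f=\tfrac{125}{48}\,\zeta(1-\zeta^2),\qquad\mathbf g=\zeta(1-\zeta)\big(\zeta^2-\tfrac1{25}\big).$$

At the zeros $\zeta=0,\pm\frac15,1$ of $\mathbf g$, the function $\mathbf f$ equals $0,\pm\frac12,0$. Proposition 4.6 therefore applies.

*Period three suffices.* The function $\frac{245}{192}\zeta(1-\zeta^2)/(2-\zeta^2)$ agrees with $\mathbf f^3$ at these four points and has norm $245/288<1$. Put $\nu=\alpha/(\lambda+\alpha)$ and $\psi=\mathbf f/\nu$. For large $\alpha$, a small correction gives a stable $\mathbf t$ of norm less than $1$ that agrees with $\psi^3$ at the four points. Let $\mathbf c=(\mathbf t-\psi^3)/\mathbf g-\psi^2-\psi$ and

$$u_{3k+1}=\nu y_{3k},\qquad u_{3k+2}=\nu u_{3k+1},\qquad u_{3k+3}=\nu\mathbf c\,u_{3k+2}.$$

These laws have the form (4.4) and give $y_{3k+3}=\nu^3\mathbf t\,y_{3k}$. The small-gain theorem gives uniform stability on all rings whose size is a multiple of three.

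*Identical laws fail.* Suppose that one law (4.4), used at every node, internally stabilizes rings of infinitely many sizes. Write it through a left coprime factorization, so that the closed loop reads $\mathbf H_0(y_i,u_i)^\top=\mathbf H_1(y_{i-1},u_{i-1})^\top$. Here $\mathbf H_0$ and $\mathbf H_1$ are stable, $\mathbf H_0(\infty)$ is invertible and $\mathbf H_1(\infty)=0$.

For a dense set of $\omega$ on the unit circle, $\det(\mathbf H_0-\omega\mathbf H_1)$ has no zero in $|\zeta|<1$. By Hurwitz's theorem this holds for all $|\omega|=1$. By continuity from $\lambda=+\infty$, it holds for all $|\omega|\le1$. Hence $\mathbf H_0^{-1}\mathbf H_1$ is analytic in the disk, with spectral radius less than $1$. Its trace $\tau$ and determinant $\delta$ satisfy $|\tau|\le2$ and $|\delta|\le1$.

At a zero of $\mathbf g$ in the disk, (4.3) makes $\mathbf f$ an eigenvalue. Thus $\delta(0)=0$ and $\frac14\mp\frac12\tau(\pm\frac15)+\delta(\pm\frac15)=0$. Add the last two identities and apply the Schwarz lemma to the odd part of $\tau$ and the even part of $\delta$:

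$$\tfrac12=\tau_{\rm odd}(\tfrac15)-2\delta_{\rm even}(\tfrac15)\le\tfrac25+\tfrac2{25}<\tfrac12.$$

This is a contradiction.

## 6. Conclusions

For LTI networks of finite type on paths, rings, square grids and square tori, size-independent stabilization needs only a constant multiple of the plant's link dimension. This can require different subcontrollers at identical nodes. On regular graphs of degree at least three and large girth, the link dimension may have to grow linearly with the node order, whatever the subcontrollers. We have not settled cubic lattices or branching trees, nor the best margin attainable at a given width.

## Appendix A. Invariant Subspaces and Covering Trees

Elements of vector-valued Hardy spaces $H^2$ of the disk are written as rows.

**Theorem A.1** (Beurling–Lax–Halmos [16]). *Let $\mathcal K$ be a separable Hilbert space. Let $\mathcal M\subset H^2(\mathcal K)$ be the smallest closed subspace that contains $q$ given elements and is invariant under multiplication by $\zeta$. Then there is a function $\Theta$ with $q'\le q$ rows in $\mathcal M$ such that $\Theta\Theta^*=I$ almost everywhere on the circle and $\mathcal M=\{h\Theta:h\in H^2(\mathbb C^{q'})\}$.*

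The bound $q'\le q$ holds because the rows of $\Theta$ form a basis of $\mathcal M\ominus\zeta\mathcal M$, which is spanned by the projections of the generators.

The *covering tree* $\mathcal T$ of $\mathcal G$ is its universal cover. The covering map is bijective on the neighbours of each node, and injective on every subtree whose diameter is less than the girth. Deck transformations act freely and transitively on the lifts of each directed edge.

A *circulation* is a function $f$ on the directed edges of $\mathcal G$ that changes sign under reversal and sums to zero over the edges leaving each node. Circulations form a space of dimension $|\mathcal E|-|\mathcal V|+1$. Say that $e'=(i\to l)$ *follows* $e=(j\to i)$ if $l\ne j$. Every circulation satisfies

$$\sum_{e'\text{ follows }e}f(e')=f(e).\tag{A.1}$$

This identity, and the matrix $M(\phi)$ of Appendix C, come from the theory of the Ihara zeta function [17].

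## Appendix B. Auxiliary Results

The first lemma is the algebraic core of fixed-mode theory (compare [4, 5]).

**Lemma B.1.** *Let $f$ be a multilinear form on a product of finitely generated free $\mathcal S$-modules. If its values have no common zero in $\mathbb U$, then it takes the value $1$.*

*Proof.* Regard $f$ as a linear map from the first module to the free module of forms in the other arguments. The entries of its matrix generate $\mathcal S$, so its first Smith invariant is $1$. Some $v_1$ is therefore mapped to an element of a basis, and the coefficients of $f(v_1,\cdot,\dots,\cdot)$ again generate $\mathcal S$. Repeat for the remaining arguments, and divide by the resulting unit. ∎

Put $A_a=A+aI$, with $A$ as in (3.1). We consider TFMs

$$\mathbf R=\begin{bmatrix}I-\mu A_a&\mathbf B\end{bmatrix},\qquad\mathbf B\text{ stable and block diagonal}.\tag{B.1}$$

They have width $r$. For a vector $\xi$ in the domain of $\mathbf R$, we write $V_{ij}\xi_j$ for $V_{ij}$ applied to the state part of $\xi$ at node $j$.

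**Lemma B.2.** *On any graph, if $\mathbf R$ has a stable right inverse, then it has one of width $4r$.*

*Proof.* Let row $k$ of $\mathbf R$ belong to node $i$. Let $\mathcal Z_k$ be the module of stable columns that are arbitrary at $i$, are stable combinations of the columns of $[V_{ij}\ \ 0]^\top$ at each $j\sim i$, and vanish elsewhere. Let $e_k\in\mathcal Z_k$ be column $k$ of $[I\ \ 0]^\top$. The modules $\mathcal Se_k+\mu\mathcal Z_k$ are free. On their product, define

$$f(v_1,v_2,\dots)=\det\big(\mathbf R\,[v_1\ v_2\ \cdots]\big).$$

The choice $v_k=e_k$ gives the value $1$ at infinity. At a finite $\lambda_0\in\mathbb U$, interpolation gives columns with $[v_1\ v_2\ \cdots](\lambda_0)=\mathbf R(\lambda_0)^*$, and the value there is nonzero. Lemma B.1 therefore gives columns with $f=1$.

Each $v_k(\infty)$ is then a nonzero multiple of $e_k$. After rescaling by constants, the columns form a matrix $\mathbf Z=[I\ \ 0]^\top+\mu\mathbf Z'$, with column $k$ of $\mathbf Z'$ in $\mathcal Z_k$. Both $\mathbf Z$ and $\mathbf Z'$ have width $r$. The matrix

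$$\mathbf R\mathbf Z=I+\mu(\mathbf R\mathbf Z'-A_a)$$

has constant nonzero determinant. By Remark 3.5, $\mathbf Z(\mathbf R\mathbf Z)^{-1}$ has width $4r$. ∎

**Lemma B.3.** *Let $\Omega\subset\mathbb Z^2$ be a rectangle whose sides have between $W$ and $6W$ nodes. Suppose that the inputs and outputs of a stable TFM lie on $O(1)$ rows and columns of $\Omega$, with $O(r)$ of them at each node. Then the TFM has width $O(r)$ on $\Omega$.*

*Proof.* If an input lies on one of the given rows, in column $k$, send it along that column to row $\lceil k/6\rceil$. Every row now holds $O(r)$ inputs. Symmetrically, arrange that every column has to produce $O(r)$ outputs. Broadcast each input along its row and accumulate each output along its column. The node where they meet applies the corresponding scalar entry. ∎

The next proof combines a domain decomposition with the exponential weights of Combes and Thomas [18]. The local inverses of Step 1 may have very large norms. They enter the final formula only once, because the errors of Step 2 are confined exactly to the interfaces.

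**Lemma B.4.** *Consider a family of TFMs (B.1) on paths, rings, square grids or square tori, whose blocks and factors $U_{ij},V_{ij}$ come from a finite list. If they have stable right inverses of norm at most $\gamma$, then they have right inverses that form a uniform family of filters of width $O(r)$.*

*Proof.* Let $W$ be a large integer, fixed in Step 2. Only finitely many members have side less than $5W$, and Lemma B.2 treats them.

For the others, divide each coordinate into at least five intervals with between $W$ and $2W$ nodes. The products of these intervals are the *cells*. A *port* is an ordered pair $(i,j)$ of adjacent nodes in different cells. It carries $r$ coordinates and is located at $i$.

Let $J$ have one block column for each port $(i,j)$, equal to $U_{ij}$ in the rows of node $i$ and to zero elsewhere. Put $(V\xi)_{(i,j)}=V_{ij}\xi_j$. For a union of cells $\Omega$, let $\mathbf R_\Omega$ consist of the rows and columns of $\mathbf R$ in $\Omega$, and let $J_\Omega$ consist of the columns of $J$ located in $\Omega$. Then

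$$\mathbf R=\bigoplus_{\text{cells }\mathcal C}\mathbf R_{\mathcal C}-\mu JV.$$

The rows of $\mathbf R$ in $\Omega$ are independent throughout $\mathbb U$, and their entries outside $\Omega$ factor through $J_\Omega$. Hence $[\mathbf R_\Omega\ \ \pm J_\Omega]$ has a stable right inverse. It also has the form (B.1).

*Step 1: moving the residual to the ports.* Apply Lemma B.2 to each $[\mathbf R_{\mathcal C}\ \ J_{\mathcal C}]$ and take direct sums. This gives $\mathbf\Xi_0$ and $\mathbf\Upsilon$ of width $4r$ with $(\bigoplus\mathbf R_{\mathcal C})\mathbf\Xi_0+J\mathbf\Upsilon=I$. Therefore

$$\mathbf R\mathbf\Xi_0=I-J\mathbf F,\qquad\mathbf F=\mathbf\Upsilon+\mu V\mathbf\Xi_0.\tag{B.2}$$

*Step 2: contracting the residual on the ports.* Fix a cell $\mathcal C$. Let $\Omega$ be its union with the cells that touch it, diagonally included. Let $D$ multiply the coordinates at node $i$ by $e^{\tau\operatorname{dist}(i,\mathcal C)}$. For some $\tau>0$ depending only on $\gamma$ and the finite list,

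$$\|D\mathbf RD^{-1}-\mathbf R\|\le1/(2\gamma).$$

Thus $D\mathbf RD^{-1}$ has a stable right inverse of norm at most $2\gamma$. This gives a stable $\mathbf X$ with $\mathbf R\mathbf X=J_{\mathcal C}$ and $\|D\mathbf X\|\le2\gamma\|J\|$.

Let $\chi$ be the indicator of $\Omega$, and let $I_{\mathcal C}$ be the inclusion of the ports located in $\mathcal C$ among all ports. Commuting $\chi$ with $\mathbf R$ gives

$$\mathbf R\chi\mathbf X=J(I_{\mathcal C}+\mu\mathbf E_{\mathcal C}),\qquad(\mathbf E_{\mathcal C})_{(i,j)}=(\chi_i-\chi_j)V_{ij}\mathbf X_j.\tag{B.3}$$

Only edges that leave $\Omega$ contribute, and their endpoints are at distance at least $W$ from $\mathcal C$. Hence $\|\mathbf E_{\mathcal C}\|\le2\gamma\|J\|\|V\|e^{-\tau W}$. The norms of $J$ and $V$ are bounded independently of $W$, so we can fix $W$ with $\|\mathbf E_{\mathcal C}\|\le1/10$ for all cells.

Each port occurs in at most $18$ of the $\mathbf E_{\mathcal C}$. The square matrix $\mathbf E$ with block columns $\mathbf E_{\mathcal C}$ therefore has norm at most $1/2$.

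*Step 3: realizing (B.3) with width $O(r)$.* On a path or ring, $\chi\mathbf X$ and $\mathbf E_{\mathcal C}$ have at most $2r$ inputs, and it suffices to broadcast these. On a grid or torus, $\mathbf E_{\mathcal C}$ has width $O(r)$ by Lemma B.3, with one more hop for the ports just outside $\Omega$. It remains to replace $\chi\mathbf X$, whose outputs fill $\Omega$.

Put $\mathbf M=[\mathbf R_\Omega\ \ {-J_\Omega}]$. Take a right inverse $\mathbf\Pi$ from Lemma B.2, and let $\mathbf P=I-\mathbf\Pi\mathbf M$. This is a projection onto $\ker\mathbf M$, of width $O(r)$.

Define $\mathbf\Lambda(\xi,\eta)$ to equal $\eta$ on the ports located in $\Omega$, $-\mu V_{ij}\xi_j$ on the ports $(i,j)$ with $i\notin\Omega$ and $j\in\Omega$, and zero on all other ports. Extending $\xi$ by zero, we have

$$\mathbf M(\xi,\eta)=0\quad\Longrightarrow\quad\mathbf R\xi=J\mathbf\Lambda(\xi,\eta).\tag{B.4}$$

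By (B.3), $\chi\mathbf X$ is the $\xi$-part of a stable $\mathbf S$ with $\mathbf M\mathbf S=0$ and $\mathbf\Lambda\mathbf S=I_{\mathcal C}+\mu\mathbf E_{\mathcal C}$. The Smith form gives a stable factorization $\mathbf\Lambda\mathbf P=\mathbf N\mathbf Q$, where $\mathbf N$ has full column normal rank and $\mathbf Q$ has full row rank throughout $\mathbb U$.

For $S\subset\Omega$, let $|\partial S|$ count the edges of $\mathbb Z^2$ that leave $S$. We claim that

$$\text{the columns of }\mathbf Q\text{ located in }S\text{ have normal rank at most }O(r)\,|\partial S|.\tag{B.5}$$

It suffices to prove this for $\mathbf\Lambda\mathbf P$. Inputs in $S$ reach the outputs computed outside $S$ through $O(r)|\partial S|$ wires. All outputs are computed on $O(1)$ rows and columns, with $O(r)$ at each node. Any one row or column contains at most $|\partial S|$ nodes of $S$. This proves (B.5).

Fix $\lambda_0\in\mathbb U$ and choose a basis among the columns of $\mathbf Q(\lambda_0)$. By (B.5), at most $O(r)|\partial S|$ of its members lie in any $S$. Exactly half of the edges that leave $S$ point east or north. The integral max-flow min-cut theorem therefore joins the chosen columns to the outside of $\Omega$ by east–north paths that use each edge at most $q=O(r)$ times.

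Reverse these paths and consider the following acyclic filter. It has $q$ wires on each edge, directed west or south, and $q$ inputs for each edge that enters $\Omega$ from the east or north. At each node, an adjustable matrix maps the incoming wires to the outgoing wires and to the local inputs of $\mathbf Q$. We have shown that, for every $\lambda_0\in\mathbb U$, some setting of these matrices with entries $0$ and $1$ gives a matrix $Z$ for which $\mathbf Q(\lambda_0)Z$ has full row rank.

Let $\mathbf Z_1$ use the setting for $\lambda_0=\infty$. Then $\mathbf Q\mathbf Z_1$ loses rank at only finitely many points of $\mathbb U$. Let $\mathbf Z_2$ have stable node matrices that interpolate suitable settings at those points, with equal settings at conjugate points. Then $\mathbf Q[\mathbf Z_1\ \ \mathbf Z_2]$ has a stable right inverse $\mathbf Y$. Put

$$\mathbf S'=\mathbf P\,[\mathbf Z_1\ \ \mathbf Z_2]\,(\mathbf Y\mathbf Q\mathbf S).$$

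The last factor maps ports to inputs on two sides of $\Omega$, so Lemma B.3 applies to it. Hence $\mathbf S'$ has width $O(r)$. Moreover $\mathbf M\mathbf S'=0$ and

$$\mathbf\Lambda\mathbf S'=\mathbf N\mathbf Q\mathbf S=\mathbf\Lambda\mathbf P\mathbf S=\mathbf\Lambda\mathbf S.$$

By (B.4), the $\xi$-part of $\mathbf S'$ can replace $\chi\mathbf X$ in the first identity of (B.3).

*Step 4: assembly.* The identities and bounds required of the local filters involve only the data attached to $\Omega$ and its incident edges. There are finitely many such configurations. Choose the local filters once for each configuration.

Each edge is used by $O(1)$ local filters. Placing the solutions of Step 3 side by side gives $\mathbf\Xi_1$ with $\mathbf R\mathbf\Xi_1=J(I+\mu\mathbf E)$. The families $\mathbf\Xi_0$, $\mathbf F$, $\mathbf\Xi_1$ and $\mathbf E$ are uniform and have width $O(r)$. By (B.2),

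$$\mathbf\Xi=\mathbf\Xi_0+\mathbf\Xi_1(I+\mu\mathbf E)^{-1}\mathbf F$$

is a right inverse of $\mathbf R$. Since $\|\mu\mathbf E\|\le1/2$, Remark 3.5 completes the proof. ∎

The last lemma uses a lifting argument familiar from coarse geometry [19].

**Lemma B.5.** *Consider a $\gamma$-stable closed loop on a graph of maximum degree at most $d$, $d\ge2$, and girth greater than $16d\gamma^2$. Copy it to the covering tree. The resulting operator $\widetilde H(\zeta)$ on square-summable signals has a bounded analytic inverse on the closed disk.*

*Proof.* Let $L=\lceil\pi d\gamma^2\rceil$, so that the girth exceeds $4L$. Let $|i|$ be the distance from a fixed root. For integers $m\ge0$, put $\chi_m(i)=\cos\frac\pi2(|i|/L-m)$ when $\big||i|/L-m\big|\le1$, and $\chi_m(i)=0$ otherwise. Then $\sum_m\chi_m^2=1$, and the vectors $(\chi_m(i))_m$ at adjacent nodes differ by at most $\pi/(2L)$.

For a finitely supported $s$, both $\chi_ms$ and $\widetilde H\chi_ms$ are supported where $(m-1)L\le|i|\le(m+1)L$. The components of this set have diameter at most $4L$, so they map injectively into $\mathcal G$. Hence $\|\widetilde H\chi_ms\|\ge\|\chi_ms\|/\gamma$.

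The blocks of $\widetilde H$ have norm at most $\gamma$, so

$$\Big(\sum_m\|(\widetilde H\chi_m-\chi_m\widetilde H)s\|^2\Big)^{1/2}\le\frac{\pi d\gamma}{2L}\|s\|\le\frac{\|s\|}{2\gamma}.$$

Thus $\|\widetilde Hs\|\ge\|s\|/(2\gamma)$. The same argument applies to the adjoint, so $\widetilde H$ is invertible. Its inverse is analytic because $\widetilde H$ is affine in $\zeta$. ∎

## Appendix C. Proofs of the Main Results

**Proof of Theorem 4.1.** Put

$$\mathbf R=\begin{bmatrix}I-\mu A_a&-\mu B\end{bmatrix},\qquad\mathbf L=\begin{bmatrix}I-\mu A_a\\-C\end{bmatrix}.$$

Both $\mathbf R$ and $\mathbf L^\top$ have the form (B.1). In **a)**, they have full row rank on $\mathbb U$, so Lemma B.2 applies.

In **b)**, up to zero entries, $\mathbf R$ is a set of rows and $\mathbf L$ is a set of columns of the centralized closed-loop matrix $\mathbf H$. They therefore have a right and a left inverse, respectively, of norm at most $\gamma$, and Lemma B.4 applies.

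In either case we obtain filters $\mathbf\Xi$ and $\mathbf\Psi$ of width $O(r)$ with $\mathbf R\mathbf\Xi=I$ and $\mathbf\Psi\mathbf L=I$. Define the controller by

$$\hat x=\mathbf\Psi\begin{bmatrix}\mu Bu\\-y\end{bmatrix},\qquad\begin{bmatrix}x'\\u\end{bmatrix}=\mathbf\Xi\beta,\qquad\beta=\hat x-\mu(A_ax'+Bu).\tag{C.1}$$

This is an observer followed by the state-feedback implementation of [3]. It has width $O(r)$, and every loop passes through a strictly proper block. Minimal realizations of the blocks turn it into a controller in the sense of Definition 3.2.

Let $\lambda\in\mathbb U$ and $\mathbf H(\lambda)s=p$ for the new closed loop. Write $\approx$ for equality up to an error bounded by a constant times $\|p\|$. In **b)**, the constants below are common to the family.

All blocks are stable, so (C.1) and the plant equations hold with $\approx$. From $\mathbf\Psi\mathbf L=I$ we get $\hat x\approx x$. From $\mathbf R\mathbf\Xi=I$ we get $x'-\mu(A_ax'+Bu)\approx\beta$, and so $x'\approx\hat x$. Therefore

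$$\beta\approx x-\mu(A_ax+Bu)\approx0.$$

It follows in turn that $x'$, $u$, $x$, $y$, all wire signals and all controller states are $\approx0$. Thus $\mathbf H^{-1}$ is bounded on $\mathbb U$. In **b)**, $\mathbf H$ is uniformly bounded as well, since its blocks come from a finite list and the degrees are at most four.

For **c)**, use the same $W$ for $\mathbf R$ and $\mathbf L^\top$, and take intervals of exactly $W$ nodes. All cells then have the same configuration and receive the same filters. ∎

**Proof of Theorem 4.3.** We regard all TFMs as functions of $\zeta$. Let $\mathcal A$ be the adjacency matrix and $\mathcal D$ the diagonal matrix of degrees. Put

$$M(\phi)=I-\phi\mathcal A+\phi^2(\mathcal D-I),\qquad\phi_k=\mathbf\Phi(\zeta_k)=\frac{k\,\mu(\zeta_k)}{4dn}.$$

The plant is $M(\mathbf\Phi)y=\mathbf\Gamma u$. Since $0<\phi_k\le1/(4d)$, we have $\|M(\phi_k)-I\|<1/2$, on $\mathcal G$ and on $\mathcal T$. As $\varepsilon\to0$, the $\phi_k$ tend to $n$ distinct numbers.

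To prove **a)**, let $\zeta_0$ be the zero of $\mu$ and put $\phi_0=0$. Let $\ell_0,\dots,\ell_n$ be the Lagrange polynomials for $\zeta_0,\dots,\zeta_n$. Use the controller

$$M(\phi_k)\theta^k=\beta\quad(0\le k\le n),\qquad\sum_k\ell_k\theta^k=y,\qquad u=\sum_k\frac{\ell_k}{\mathbf\Gamma}\big(M(\mathbf\Phi)-M(\phi_k)\big)\theta^k.$$

The coefficients in the last equation are polynomials in $\zeta$. The middle equation reads $\beta=y+(1-\ell_0)\beta-\sum_{k\ge1}\ell_k\theta^k$, where $1-\ell_0$ and $\ell_1,\dots,\ell_n$ are strictly proper. Each node sends its $n+1$ values $\theta_i^k$ to its neighbours, and the controller is uniformly well posed.

The controller equations imply $M(\mathbf\Phi)y-\m�athbf\Gamma u=\beta$. As in the preceding proof, $\beta\approx0$. The same follows for $\theta^k$, $y$, $u$ and, since $A_0$ is stable, for all states. Eliminating the link signals gives centralized controllers with the same property.

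We prove **b)** and **c)** in three parts.

**I)** *A contractive representation of the closed loop.* Work on $\mathcal T$, using Lemma B.5. Perturb the scaled state equation of plant node $i$ by $\mu(\lambda I-A_0)c_0^\top\delta_i$. The closed-loop solution $s$ then satisfies

$$M(\mathbf\Phi)y-\mathbf\Gamma u=\delta.\tag{C.2}$$

A directed edge $e=(j\to i)$ splits $\mathcal T$ into an upstream part $S_e\ni j$ and a downstream part $D_e\ni i$. Put

$$m_e=(y_j,y_i,\theta_{ij},\theta_{ji})\in\mathbb C^{2w+2}.$$

Let $G_e(\zeta)$ be the closed-loop map from disturbances $\delta$ supported in $S_e$ to $m_e$.

For such disturbances, let $\chi$ be the indicator of $D_e$. Then $\widetilde H\chi s=(\widetilde H\chi-\chi\widetilde H)s$, and the right-hand side depends only on $m_e$. Applying $\widetilde H^{-1}$ gives

$$\chi s=K_e(\zeta)m_e,\qquad K_e\text{ bounded and analytic}.\tag{C.3}$$

Let $\mathcal M_e\subset H^2(\ell^2(S_e))$ be the invariant subspace generated by the rows of $G_e$. Let $\Theta_e$ be given by Theorem A.1, with $q_e\le2w+2$ rows. Choose $\Theta_e$ for one lift of each directed edge of $\mathcal G$, and transport it by deck transformations.

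Suppose that $e'$ follows $e$. Then $S_e\subset S_{e'}$, and $m_{e'}$ consists of signals located in $D_e$. By (C.3), restriction to $S_e$ maps $\mathcal M_{e'}$ into $\mathcal M_e$. Hence

$$\Theta_{e'}|_{S_e}=T_{e'e}\Theta_e\tag{C.4}$$

for some $T_{e'e}$ with entries in $H^2$. Both $\Theta$'s have orthonormal rows on the circle, so $\|T_{e'e}\|\le1$ there, and thus throughout the disk. This bound is independent of $\gamma$, $w$ and $\varepsilon$.

**II)** *The constraint at the zeros of $\mathbf\Gamma$.* Write the row of $G_e$ that produces $y_j$ as $\pi_e\Theta_e$, with $\pi_e\in H^2(\mathbb C^{q_e})$. At $\zeta_k$, equation (C.2) gives $y=M(\phi_k)^{-1}\delta$. The diagonal entries of this positive definite operator are nonzero, so

$$\pi_e(\zeta_k)\ne0.\tag{C.5}$$

Keep $\delta$ supported in $S_e$. Let $M_D$ be the principal part of $M$ on $D_e$, and let $\mathbf 1_i$ be the unit vector at $i$. Both $\mathbf\Gamma$ and $\mathbf\Phi-\phi_k$ are divisible by $\zeta-\zeta_k$. The rows of (C.2) in $D_e$, together with (C.3), therefore give

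$$M_D(\phi_k)\,y|_{D_e}-\phi_k\mathbf 1_iy_j=(\zeta-\zeta_k)K'(\zeta)m_e,$$

with $K'$ bounded and analytic.

Direct substitution shows that the unique square-summable solution of $M_D(\phi_k)p=\phi_k\mathbf 1_i$ is $p_l=\phi_k^{\operatorname{dist}(l,j)}$. Apply $M_D(\phi_k)^{-1}$ and take the entry at $i$:

$$y_i-\phi_ky_j=(\zeta-\zeta_k)h(\zeta)m_e,$$

with $h$ bounded and analytic. The row $hG_e$ lies in $\mathcal M_e$, so it equals $h'\Theta_e$ for some $h'\in H^2$. By (C.4),

$$(\pi_{e'}T_{e'e}-\phi_k\pi_e)\Theta_e=(\zeta-\zeta_k)h'\Theta_e.$$

Cancel $\Theta_e$ on the circle, where it has a right inverse, and then evaluate at $\zeta_k$. We obtain

$$\pi_{e'}(\zeta_k)\,T_{e'e}(\zeta_k)=\phi_k\,\pi_e(\zeta_k)\qquad\text{whenever }e'\text{ follows }e.\tag{C.6}$$

**III)** *Counting eigenvectors.* The functions $T_{e'e}$ and $\pi_e$ are invariant under deck transformations, so they are indexed by the directed edges of $\mathcal G$. Form the finite block matrix $T(\zeta)$ whose block $(e',e)$ is $T_{e'e}$ if $e'$ follows $e$, and zero otherwise.

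Its size is at most $4(w+1)|\mathcal E|$, and its norm is at most $d$ in the disk. With $T_0=T(\frac12)$, Cauchy's estimate gives

$$\|T(\zeta_k)-T_0\|\le4dn\varepsilon.\tag{C.7}$$

Let $\mathcal L_k$ be the left eigenspace of $T(\zeta_k)$ for the eigenvalue $\phi_k$. For every circulation $f$, (A.1) and (C.6) show that $(f(e)\pi_e(\zeta_k))_e$ lies in $\mathcal L_k$. By (C.5),

$$\dim\mathcal L_k\ge|\mathcal E|-|\mathcal V|+1.$$

We claim that $\mathcal L_1,\dots,\mathcal L_n$ are linearly independent. Let $P_l$ be the polynomial of degree $n-1$ that equals $1$ at $\phi_l$ and $0$ at the other $\phi_k$. For small $\varepsilon$, its coefficients are bounded in terms of $n$ and $d$. By (C.7) and telescoping of powers, there is $C=C(n,d)$ such that

$$\|v_kP_l(T_0)-P_l(\phi_k)v_k\|\le C\varepsilon\|v_k\|\qquad\text{for all }v_k\in\mathcal L_k.$$

If $\sum_kv_k=0$, multiplication by $P_l(T_0)$ gives $\|v_l\|\le C\varepsilon\sum_k\|v_k\|$. For $nC\varepsilon<1$, summing over $l$ forces every $v_l$ to vanish. This proves the claim, and so

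$$n\big(|\mathcal E|-|\mathcal V|+1\big)\le4(w+1)|\mathcal E|,$$

which is (4.2).

For **c)**, the covering tree is $\mathbb Z$ and the closed loop is translation invariant. Choose the $\Theta_e$ of the forward edges to be translates of each other. Then (C.6) involves a single contractive matrix function of size at most $2w+2$, with a nonzero left eigenvector for $\phi_k$ at each $\zeta_k$. The same independence argument gives $n\le2w+2$. ∎

**Proof of Proposition 4.6.** The functions $\mathbf m$ and $\mu\mathbf g$ have no common zero in $\mathbb U$. Hence $\mathbf p\mathbf m+\mathbf q\mathbf g=1$ for stable $\mathbf p,\mathbf q$, with $\mathbf q$ strictly proper and $\mathbf p(\infty)=1$. Putting $v_i=\mathbf pu_i+\mathbf qy_i$, we obtain

$$y_i=\mathbf p\mathbf f\,y_{i-1}+\mathbf gv_i,\qquad u_i=\mathbf mv_i-\mathbf q\mathbf f\,y_{i-1}.$$

Let $\nu=\alpha/(\lambda+\alpha)$ and $\psi=\mathbf p\mathbf f/\nu$, which is stable. At the zeros of $\mathbf g$ in $\mathbb U$, we have $\mathbf p\mathbf f=\mathbf f/\mathbf m$. Thus, for large $\alpha$, $|\psi|<1$ at all these zeros, including infinity.

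The values of $\psi^L$ at these points, and its derivatives in $\zeta$ of any fixed order, tend to zero as $L\to\infty$. For large $L$, Hermite interpolation gives a real polynomial $\mathbf t(\zeta)$ with $\|\mathbf t\|<1$ such that $(\mathbf t-\psi^L)/\mathbf g$ is stable. Put

$$\mathbf c=(\mathbf t-\psi^L)/\mathbf g-\sum_{j=1}^{L-1}\psi^j.$$

In each period, use the laws

$$v_1=\nu y_0,\qquad v_j=\nu v_{j-1}\quad(1<j<L),\qquad v_L=\nu\mathbf c\,v_{L-1}.$$

After multiplication by $\lambda+1$, they have the form (4.4). They give $y_L=\nu^L\mathbf t\,y_0$, where $\|\nu^L\mathbf t\|<1$.

Every signal in a period is a fixed stable function of $y_0$ and of the disturbances in that period. The small-gain theorem, applied to the signals $y_{kL}$, gives stability and a bound independent of the number of periods. ∎

## References

[1] Ş. Sabău, A. Sperilă, C. Oară and A. Jadbabaie, *Sparse representations of dynamical networks: A coprime factorization approach*, arXiv:2206.09945.

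[2] Ş. Sabău, A. Sperilă, C. Oară and A. Jadbabaie, *Network realization functions for optimal distributed control*, IEEE Trans. Automat. Control, 68 (2023), pp. 8059–8066.

[3] Y.-S. Wang, N. Matni and J. C. Doyle, *A system-level approach to controller synthesis*, IEEE Trans. Automat. Control, 64 (2019), pp. 4079–4093.

[4] S.-H. Wang and E. J. Davison, *On the stabilization of decentralized control systems*, IEEE Trans. Automat. Control, 18 (1973).

[5] A. B. Özgüler, *Decentralized control: A stable proper fractional approach*, IEEE Trans. Automat. Control, 35 (1990).

[6] B. Bamieh, F. Paganini and M. A. Dahleh, *Distributed control of spatially invariant systems*, IEEE Trans. Automat. Control, 47 (2002).

[7] R. D'Andrea and G. E. Dullerud, *Distributed control design for spatially interconnected systems*, IEEE Trans. Automat. Control, 48 (2003).

[8] C. Langbort, R. S. Chandra and R. D'Andrea, *Distributed control design for systems interconnected over an arbitrary graph*, IEEE Trans. Automat. Control, 49 (2004).

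[9] S. Shin, Y. Lin, G. Qu, A. Wierman and M. Anitescu, *Near-optimal distributed linear-quadratic regulator for networked systems*, arXiv:2204.05551.

[10] C. Zhou and J. Matias, *Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis*, arXiv:2610.11699.

[11] S. Massei and L. Saluzzi, *On the data-sparsity of the solution of Riccati equations with applications to feedback control*, arXiv:2408.16569.

[12] A. Aspeel, J. Nylof, J. S. Li and N. Ozay, *A low rank approach to minimize sensor-to-actuator communication in finite horizon output feedback*, arXiv:2311.08998.

[13] P. P. Khargonekar, K. Poolla and A. Tannenbaum, *Robust control of linear time-invariant plants using periodic compensation*, IEEE Trans. Automat. Control, 30 (1985).

[14] P. Barooah, P. G. Mehta and J. P. Hespanha, *Mistuning-based control design to improve closed-loop stability margin of vehicular platoons*, IEEE Trans. Automat. Control, 54 (2009).

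[15] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*, MIT Press, 1985.

[16] P. R. Halmos, *Shifts on Hilbert spaces*, J. Reine Angew. Math., 208 (1961).

[17] H. Bass, *The Ihara–Selberg zeta function of a tree lattice*, Internat. J. Math., 3 (1992).

[18] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973).

[19] R. Willett and G. Yu, *Higher index theory for certain expanders and Gromov monster groups, I*, Adv. Math., 229 (2012).
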